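# The price of a survival guarantee in sequential policy learning under truncation by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are truncated by death, a treatment policy can be chosen to improve the outcomes of always-survivors while keeping survival at the level of a benchmark policy. The existing estimator of this policy meets the constraint only in the limit, and its regret ignores the patients who supplied the data. We determine the full cost of learning the policy. An arbitrary adaptive design treats $T$ patients and may fall below the benchmark's survival with probability at most $\delta$. Whenever the constraint binds and the benchmark can be improved, the cumulative regret is at least $\{\Gamma-o(1)\}\{T^2\log(1/\delta)\}^{1/3}$ as $\delta\to0$, where $\Gamma$ is an explicit functional of the two priority scores. The bound holds at each fixed distribution, even with finitely many covariate values, where learning without the constraint has only polylogarithmic regret. Under regularity conditions, a three-stage design attains the constant $\Gamma$. With probability at least $1-\delta$, in finite samples and without monotonicity, every policy it uses satisfies the constraint. Finally, all optimal designs must allocate patients in the same way.

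**Keywords:** adaptive design, constrained bandits, minimax regret, optimal allocation, principal stratification

## 1 Introduction

A treatment policy uses a patient's covariates to decide whether to treat. A learned policy is usually judged by its regret on future patients (e.g., Athey and Wager, 2021). When the data are generated by treating patients, the regret borne by those patients matters too. For a single outcome this total cost is well understood. Among $T$ patients in finitely many groups it grows like $\log T$, with the exact constant found by Lai and Robbins (1985).

In critical care and many other settings, the outcome exists only for patients who survive. Treatments can then be compared among always-survivors (Frangakis and Rubin, 2002), and policies can be learned for that stratum (e.g., Chu et al., 2023). Huang and Jiang (2026) minimize the worst-case regret among always-survivors, subject to survival being no lower than under a benchmark. They show that the solution thresholds two priority scores, and they estimate it from a given sample. Their feasibility guarantee is asymptotic. When the constraint binds, the expansion in their supplement makes the survival slack asymptotically centered normal, so the learned policy violates the constraint about half of the time.

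We ask how much utility must be given up to keep the survival guarantee, when all patients are counted and any adaptive design is allowed (Section 2).

We first derive a lower bound in Section 3. If the guarantee may fail with probability $\delta\to0$ and there are no earlier data, the regret is asymptotically at least
$$
3\left\{\tfrac12\,(\lambda^*\kappa T)^2\log(1/\delta)\right\}^{1/3}.
$$
Here $\lambda^*$ is the shadow price of survival, and $\kappa$ is an explicit average involving the distance of the priority scores from their threshold. The reason is that data generated by the optimal policy do not reveal the benchmark's survival rate. A design must therefore keep assigning treatments that it already knows to be inferior.

We then construct a design that attains the bound, including its constant, in Section 4. The lower bound requires safety only in total at the end of the study, whereas the design protects every patient. The stronger guarantee therefore costs nothing to first order. Both results allow for data from an earlier trial.

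The rate differs from those in most of the literature on constrained bandits. Root-$T$ regret is attainable when the constraint level is known (Badanidiyuru et al., 2018; Pacchiano et al., 2021). Conservative bandits allow an unknown benchmark, but they constrain the reward itself, so the constraint does not conflict with the objective (Wu et al., 2016). Offline work on estimated constraints takes the sample as given (e.g., Sun, 2021; Fuentes-Vicente et al., 2026; Jin and Egami, 2026).

Two earlier results are closest to ours. Sinha et al. (2021) prove a worst-case lower bound of order $T^{2/3}$ for bandits in which the cheapest arm of acceptable quality is sought. Simchi-Levi and Wang (2023) determine the order of the tradeoff between regret and the precision of effect estimates. Our bound holds at each fixed distribution, has the exact constant, and determines the allocation. Section 5 evaluates it in an example, and Section 6 discusses its scope.

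Throughout, $x^+=\max(x,0)$ and $x^-=(-x)^+$. We write $\mathbb E_X$ for an average over a new covariate value, with all data-dependent functions held fixed, and we omit the argument $X$. The letter $C$ denotes a constant that does not depend on $T$ and may change between occurrences.

## 2 Notation and assumptions

Each patient has covariates $X$, potential survival indicators $S(0)$ and $S(1)$, and binary potential outcomes $Y(z)$ that are defined when $S(z)=1$. Patients are independent with common law $P$. Let
$$
p_z(x)=P\{S(z)=1\mid X=x\},\qquad \mu_z(x)=\mathbb E\{Y(z)\mid S(z)=1,X=x\},\qquad \Delta=p_1-p_0 .
$$
A policy $\pi:\mathcal X\to[0,1]$ gives the probability of treatment, and $\varpi$ is a known benchmark policy. The survival rate under $\pi$ exceeds that under $\varpi$ by the *slack*
$$
g(\pi)=\mathbb E_X\{(\pi-\varpi)\Delta\}.
$$
Define
$$
A_L=(p_1\mu_1-\Delta)^+-p_0\mu_0,\qquad A_U=\min(p_1\mu_1,p_0)-p_0\mu_0,
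$$
$$
W(\pi)=\mathbb E_X\{(\pi-\varpi)^+A_L-(\pi-\varpi)^-A_U\}.
$$
Under monotonicity, $-1\le A_L\le A_U\le1$. By Corollary 1 of Huang and Jiang (2026), $W(\pi)/\mathbb E_X(p_0)$ is the sharp lower bound on the gain of $\pi$ over $\varpi$ in survivor average utility. Their optimal policy $\pi^*$ maximizes $W(\pi)$ subject to $g(\pi)\ge0$.

Patients $t=1,\dots,T$ arrive in sequence. Data may also be available from an earlier trial of $N\ge0$ patients randomized by $\varpi$. A *design* chooses a policy $\pi_t$ for patient $t$, using all previous data and possibly external randomness.

**Assumption 1 (Sequential randomization).** Given the past, $X_t$ and the potential values of patient $t$, the treatment $Z_t$ is Bernoulli with mean $\pi_t(X_t)$.

**Assumption 2 (Monotonicity and positivity).** $S(1)\ge S(0)$ and $\Delta(X)>0$ almost surely, and $p_0$ and $p_1$ are bounded away from zero and one.

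The *regret* of a design is
$$
\mathcal R_T=\sum_{t=1}^T\{W(\pi^*)-W(\pi_t)\}.
$$
It is the number of guaranteed good outcomes among always-survivors that is lost by not knowing $P$.

We consider two survival guarantees. A design is *$\delta$-safe* if
$$
\mathbb P\Big\{\sum_{t=1}^Tg(\pi_t)<0\Big\}\le\delta
$$
under every law with $S(1)\ge S(0)$. It is *strongly $\delta$-safe* if
$$
\mathbb P\{g(\pi_t)<0\text{ for some }t\}\le\delta
$$
under every law, monotone or not. In both definitions $g$ is computed under the law that generates the data. The first allows a survival deficit among early patients to be repaid later, and the second does not.

In all limits, $P$ is fixed and $T\to\infty$, while $\delta<1/2$ and $N$ may depend on $T$. Let
$$
\ell=\log(1/\delta),\qquad r_T=(T^2\ell)^{1/3},\qquad b_T=r_T/T,
$$
so that $r_Tb_T^2=\ell$. We assume throughout that $\ell=O(\log T)$ and $\nu_T=N/r_T\to\nu\in[0,\infty)$.

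## 3 The minimal regret of a safe design

### 3.1 Priority scores and the discarded arm

Maximizing $W(\pi)+\lambda g(\pi)$ at each covariate value gives the convex function
$$
D(\lambda)=\mathbb E_X\{(1-\varpi)(A_L+\lambda\Delta)^++\varpi(A_U+\lambda\Delta)^-\}.
$$

**Assumption 3 (Binding constraint).** $D$ has a minimizer $\lambda^*>0$ on $[0,\infty)$, and $D(\lambda^*)>0$.

The first condition holds in the binding case of Huang and Jiang (2026), where $-\lambda^*$ is the threshold for the priority scores $\rho_L=A_L/\Delta$ and $\rho_U=A_U/\Delta$. The second says that the benchmark is not already optimal. Define
$$
f_L=A_L+\lambda^*\Delta,\qquad f_U=A_U+\lambda^*\Delta,\qquad \gamma=f_L^++f_U^- .
$$
The *gap* $\gamma$ is $\Delta$ times the distance from the threshold to the interval $[\rho_L,\rho_U]$.

Where $\gamma>0$, the optimal policy uses only one arm. We call the other arm *discarded*. It is $z^\circ=0$ where $f_L>0$, and $z^\circ=1$ where $f_U<0$. Let $\pi^\circ(x)$ be the probability that $\pi$ gives to the discarded arm, and put
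$$
\omega=\varpi^\circ,\qquad \sigma^2=p_{z^\circ}(1-p_{z^\circ}).
$$
Where $\gamma=0$, we set $\pi^\circ$, $\omega$ and every product containing them to zero.

**Proposition 1.** Under Assumptions 2 and 3, $g(\pi^*)=0$ and $W(\pi^*)=D(\lambda^*)=\mathbb E_X(\omega\gamma)$. For every policy $\pi$,
$$
W(\pi^*)-W(\pi)=H(\pi)+\lambda^*g(\pi),\qquad H(\pi)\ge\mathbb E_X(\gamma\pi^\circ), \tag{1}
$$
where $H(\pi)=D(\lambda^*)-W(\pi)-\lambda^*g(\pi)$.

A design thus pays at least $\gamma(x)$ for each use of the discarded arm, and $\lambda^*$ for each unit of slack.

### 3.2 The optimal allocation

The following calculation motivates the constant. Suppose that the discarded arm has been observed at $x$ as often as in a benchmark trial of size $r_Tk(x)$, where $k\ge\nu$. The new observations cost $r_T\mathbb E_X\{\omega\gamma(k-\nu)\}$. They allow the slack of $\pi^*$ to be estimated with variance about $\mathbb E_X(\omega\sigma^2/k)/r_T$. Keeping a margin of $\sqrt{2\ell}$ standard errors for all $T$ patients, and dividing the total cost by $r_T$, leads to
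$$
\Gamma=\inf_{k\ge\nu}\Big[\mathbb E_X\{\omega\gamma(k-\nu)\}+\lambda^*\{2\,\mathbb E_X(\omega\sigma^2/k)\}^{1/2}\Big]. \tag{2}
$$

**Proposition 2.** Suppose that Assumptions 2 and 3 hold. For $c>0$, define
$$
k_c=\max(\nu,\;c\sigma/\sqrt\gamma),\qquad v(c)=\mathbb E_X(\omega\sigma^2/k_c). \tag{3}
$$
The equation $c^4v(c)=\lambda^{*2}/2$ has a unique root $c^*$, and $k^*=k_{c^*}$ attains the infimum in (2). Hence
$$
\Gamma=m^*+\lambda^*\sqrt{2v^*},\qquad m^*=\mathbb E_X\{\omega\gamma(k^*-\nu)\},\qquad v^*=v(c^*).
$$
If $\nu=0$, then $\Gamma=3m^*=3(\lambda^{*2}\kappa^2/2)^{1/3}$, where $\kappa=\mathbb E_X(\omega\sigma\sqrt\gamma)$.

The allocation (3) has the form of cost-optimal stratified sampling (Cochran, 1977), with the gap as the cost of an observation.

### 3.3 A lower bound for all adaptive designs

The next theorem shows that no form of adaptation improves on (2).

**Theorem 1.** Suppose that Assumptions 1 to 3 hold, and consider any sequence of $\delta$-safe designs.

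(a) If $\delta\to0$, then for every $\varepsilon>0$,
$$
\mathbb P\{\mathcal R_T\ge(\Gamma-\varepsilon)\,r_T\}\to1 .
$$

(b) If $\delta$ is fixed, then for every $\varepsilon>0$ there is $c>0$ such that
$$
\liminf_{T\to\infty}\mathbb P(\mathcal R_T\ge cT^{2/3})\ge1-2\delta-\varepsilon .
$$

The proof is a change of measure in the manner of Lai and Robbins (1985), with alternatives at distance of order $b_T$. It uses safety only along a one-parameter family of laws through $P$. The bound therefore applies even if everything but one scalar is known.

The binding constraint is responsible for the rate. To see this, let $\mathcal X$ be finite, $0<\varpi<1$, $A_L$ and $A_U$ be nonzero, and $g(\pi^*)>0$. Randomize two groups of $\lceil\log^2T\rceil$ patients by $\varpi$. By Hoeffding's inequality, except with probability $o(1/T)$, the first group identifies $\pi^*$ and the second certifies its slack at level $\delta$. Deploying it gives expected regret $O(\log^2T)$.

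Equality in Theorem 1(a) determines how patients are allocated.

**Theorem 2.** Under the conditions of Theorem 1(a), suppose that $\mathcal R_T\le\{\Gamma+o_{\mathbb P}(1)\}r_T$. Then $r_T^{-1}\sum_tg(\pi_t)\to\sqrt{2v^*}$ in probability. Moreover, for every measurable set $\mathcal A$ on which $\gamma$ is bounded away from zero,
$$
\frac1{r_T}\sum_{t=1}^T\mathbf 1\{X_t\in\mathcal A,\ Z_t=z^\circ(X_t)\}\;\xrightarrow{p}\;\mathbb E_X\{\omega(k^*-\nu)\mathbf 1_{\mathcal A}\}.
$$

Without earlier data, an optimal design thus spends one third of its regret on experimentation and two thirds on a survival margin.

## 4 An optimal design

### 4.1 Construction

In this section the benchmark is randomized, with $e_0\le\varpi\le1-e_0$ for some $e_0>0$. For $T\ge3$, set
$$
n=\lceil T^{2/3}\rceil,\qquad \xi=T^{-1/5},\qquad h=T^{-1/4},\qquad n_2=\lceil r_T/\xi\rceil,\qquad n_3=N+n_2 .
$$
The design uses any nuisance estimates that satisfy $-1\le\hat A_L\le\hat A_U\le1$ and $0\le\hat p_0\le\hat p_1\le1$. Let $\hat\Delta=\hat p_1-\hat p_0$ and $\chi(y)=\min(1,ny^+)$, and define the path of policies
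$$
\hat\pi_\lambda=\varpi+(1-\varpi)\,\chi(\hat A_L+\lambda\hat\Delta)-\varpi\,\chi(-\hat A_U-\lambda\hat\Delta),\qquad\lambda\ge0 .
$$
The path is continuous and nondecreasing in $\lambda$. For a propensity score $e$, let
$$
\psi_e=\hat\Delta(X)+\frac{Z\{S-\hat p_1(X)\}}{e(X)}-\frac{(1-Z)\{S-\hat p_0(X)\}}{1-e(X)} .
$$
On new data with propensity score $e$, the variable $(\pi-\varpi)\psi_e$ has mean $g(\pi)$, whatever the nuisance estimates are.

**Design 1.** The design has three steps. If a quantity needed in Steps 1 or 2 does not exist, or if no policy passes a required check, all remaining patients are assigned by $\varpi$.

*Step 1: Pilot.* Assign $4n$ patients by $\varpi$ and split them into four equal groups. Estimate the nuisance functions from group 1. For $i=2,3,4$, let $\hat g_i(\pi)$ be the average of $(\pi-\varpi)\psi_\varpi$ in group $i$. Let $\lambda(s)$ be the smallest $\lambda\ge0$ with $\hat g_2(\hat\pi_\lambda)\ge s$.

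*Step 2: Concurrent controls.*

(a) Compute $\hat c$ and $\hat k$ as in Proposition 2, using $\lambda(0)$, $\nu_T$, the nuisance estimates and the covariates of group 2. Take $\hat c=0$ if $\lambda(0)=0$, and $\hat k=\infty$ where $\hat\gamma=0$.

(b) Let $w=\min(1,\xi[\hat k-\nu_T])$, where $[\cdot]$ truncates to the interval from $1/\log T$ to $\log T$.

(c) Let $\pi^e=w\varpi+(1-w)\hat\pi_{\lambda^e}$, where $\lambda^e\ge0$ is the smallest value for which $\hat g_3(\pi^e)\ge h$.

(d) Check that $\hat g_4(\pi^e)\ge(2/e_0)\{2\log(2/\delta)/n\}^{1/2}$, and assign the next $n_2$ patients by $\pi^e$.

*Step 3: Certification and deployment.* Pool these $n_2$ patients with the $N$ earlier ones, and let $\bar e=(N\varpi+n_2\pi^e)/n_3$. For $j=1,2,\dots$, let $s_j=j/\sqrt{r_T}$ and $\pi^{(j)}=\hat\pi_{\lambda(s_j)}$, omitting those $j$ for which $\lambda(s_j)$ does not exist. Let $\bar\zeta_j$ and $\hat v_j$ be the pooled sample mean and variance of $(\pi^{(j)}-\varpi)\psi_{\bar e}$. Assign all remaining patients by the first $\pi^{(j)}$ such that
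$$
\bar\zeta_j\ge\Big(\frac{2\hat v_j\ell_j}{n_3}\Big)^{1/2}+\frac{5K\ell_j}{n_3-1},\qquad \ell_j=\log\frac{8j^2}\delta,\qquad K=\frac{2\log T}{e_0\xi}. \tag{4}
$$

Step 2 keeps a small, covariate-dependent fraction of patients on the benchmark. It is short relative to $T$, but long enough that only the discarded arms contribute to the leading variance. Testing candidates on fresh data follows Thomas et al. (2015), and weighting by the pooled propensity score follows Veach and Guibas (1995).

### 4.2 Statistical guarantees

The survival guarantee needs no condition on the law or on the quality of the estimates.

**Theorem 3.** Under Assumption 1, Design 1 is strongly $\delta$-safe for all $T\ge3$, $N\ge0$ and $\delta<1/2$.

For the regret, define the nuisance error
$$
\epsilon=n^{-1}+\|\hat A_L-A_L\|_\infty+\|\hat A_U-A_U\|_\infty+\|\hat p_0-p_0\|_\infty+\|\hat p_1-p_1\|_\infty .
$$

**Assumption 4.** There are $c_0>0$ and $\beta\ge0$ such that:

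(a) $D(\lambda)-D(\lambda^*)\ge c_0(\lambda-\lambda^*)^2$ in a neighborhood of $\lambda^*$;

(b) $P(|f_L|\le y)+P(|f_U|\le y)\le Cy^\beta$ for all $y>0$;

(c) $\mathbb E(\epsilon^{2+2\beta})=O(n^{-1})$.

Part (a) follows from Assumption 5(a) of Huang and Jiang (2026), because $D'(\lambda)$ equals their threshold function $Q(-\lambda)$ up to an additive constant. Part (b) is a margin condition (Audibert and Tsybakov, 2007), and it is vacuous when $\beta=0$. When $\beta=1$, part (c) asks for the familiar $n^{-1/4}$ rate. If $\mathcal X$ is finite and $\lambda^*$ is unique, all three parts hold with $\beta=0$ and estimates based on cell frequencies.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and $\delta\to0$.

(a) Under Assumptions 3 and 4, Design 1 satisfies $\mathbb E(\mathcal R_T^+)\le\{\Gamma+o(1)\}r_T$.

(b) Suppose instead that the unconstrained optimum $\varpi\mathbf 1(A_U>0)+(1-\varpi)\mathbf 1(A_L>0)$ has positive slack, and that Assumption 4(b) and (c) hold with $\lambda^*=0$. Then $\mathbb E(\mathcal R_T^+)=o(r_T)$.

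Theorems 1, 3 and 4 together give the main result.

**Corollary 1.** Suppose that Assumptions 1 to 4 hold, the benchmark is randomized, and $\delta\to0$. Then
$$
\inf\ \mathbb E(\mathcal R_T^+)=\{\Gamma+o(1)\}\,\{T^2\log(1/\delta)\}^{1/3},
$$
whether the infimum is over $\delta$-safe or strongly $\delta$-safe designs. Design 1 attains this value without knowledge of $P$.

By (1), the regret is negative only when the guarantee fails. Since $|\mathcal R_T|\le2T$, the corollary also holds for $\mathbb E(\mathcal R_T)$ when $\delta=O(T^{-1/3})$.

## 5 Illustration

Let $X$ be uniform on $[0,1]$, with $\varpi=1/2$, $p_0=0.6$, $p_1=0.7$, $p_1\mu_1=0.3$ and $p_0\mu_0=0.5-0.3x$. Then $\lambda^*=1$, $f_L=0.3x-0.2$ and $f_U=0.3x-0.1$. The optimal policy withholds treatment for $x<1/3$, treats for $x>2/3$, and follows the benchmark in between. Direct integration gives $W(\pi^*)=1/60$ and $\kappa\approx0.0333$, so $\Gamma\approx0.2465$ when $N=0$.

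The table evaluates the leading term of the regret at $\delta=0.05$. The entries come from the asymptotic formula, not from a simulation.

| $T$ | Attainable gain $TW(\pi^*)$ | Regret $\Gamma r_T$ | Share lost |
|---|---|---|---|
| $10^4$ | 167 | 165 | 99% |
| $10^5$ | 1,667 | 766 | 46% |
| $10^6$ | 16,667 | 3,554 | 21% |

Even with a survival effect of ten percentage points, the leading term absorbs much of the gain from individualized treatment.

## 6 Discussion

We close with three comments on the scope of the results.

First, the proofs use the utility only through two functions with $-1\le A_L\le A_U\le1$. They therefore cover continuous outcomes in $[0,1]$ with the bounds of Lee (2009), as well as point-identified utilities, for which $A_L=A_U$. Partial identification enters through $\gamma$. Patients whose priority scores straddle the threshold stay on the benchmark and contribute nothing to $\Gamma$.

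Second, the sharp constant requires $\delta\to0$. For fixed $\delta$, Theorem 1(b) gives a lower bound of order $T^{2/3}$ but no constant. The pilot in Design 1 is negligible only by a factor $\ell^{-1/3}$, and its tuning was chosen to simplify the proofs. Calibration for moderate $T$ needs further work.

Third, the lower bound holds for any benchmark, but our design needs a randomized benchmark and a known horizon. Deterministic benchmarks, unknown horizons and constraints on a whole survival curve remain open.

## References

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Badanidiyuru, A., R. Kleinberg, and A. Slivkins (2018). Bandits with knapsacks. *Journal of the ACM* 65(3).

Chu, J., S. Yang, and W. Lu (2023). Multiply robust off-policy evaluation and learning under truncation by death. *ICML*.

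Cochran, W. G. (1977). *Sampling Techniques* (3rd ed.). Wiley.

Frangakis, C. E. and D. B. Rubin (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Fuentes-Vicente, L., M. Even, G. Dormion, J. Josse, and A. Chambaz (2026). Policy learning under constraint: Maximizing a primary outcome while controlling an adverse event. arXiv:2601.22717.

Huang, Z. and Z. Jiang (2026). Policy evaluation and learning with partially identified utility under truncation by death. arXiv:2609.38783.

Jin, Y. and N. Egami (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

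Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Pacchiano, A., M. Ghavamzadeh, P. Bartlett, and H. Jiang (2021). Stochastic bandits with linear constraints. *AISTATS*.

Simchi-Levi, D. and C. Wang (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*.

Sinha, D., K. A. Sankararaman, A. Kazerouni, and V. Avadhanula (2021). Multi-armed bandits with cost subsidy. *AISTATS*.

Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.

Thomas, P. S., G. Theocharous, and M. Ghavamzadeh (2015). High confidence policy improvement. *ICML*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Veach, E. and L. J. Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.

Wu, Y., R. Shariff, T. Lattimore, and C. Szepesvári (2016). Conservative bandits. *ICML*.

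# Supplementary Material

Section S1 proves the results of Section 3, and Section S2 proves those of Section 4.

## S1 Proofs for the lower bound

### S1.1 Proof of Proposition 1

With $u=\pi-\varpi$,
$$
H(\pi)=\mathbb E_X\big[\{(1-\varpi)f_L^+-u^+f_L\}+\{\varpi f_U^-+u^-f_U\}\big]. \tag{S1}
$$
Both terms in braces are nonnegative. Their sum is convex in $u$ because $f_L\le f_U$, and it equals $\omega\gamma$ at $u=0$. Where $f_L>0$ the sum is at least $(1-\pi)f_L$, and where $f_U<0$ it is at least $\pi|f_U|$. Hence $H(\pi)\ge\mathbb E_X(\gamma\pi^\circ)$ and $D(\lambda^*)=H(\varpi)=\mathbb E_X(\omega\gamma)$.

Let $\underline\pi=\varpi\mathbf 1(f_U>0)+(1-\varpi)\mathbf 1(f_L>0)$, and define $\overline\pi$ in the same way with weak inequalities. Both have $H=0$. By dominated convergence, the left and right derivatives of $D$ at $\lambda^*$ are $g(\underline\pi)$ and $g(\overline\pi)$. Since $\lambda^*$ is an interior minimizer, $g(\underline\pi)\le0\le g(\overline\pi)$.

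Some mixture of the two policies therefore has $g=0$ and, by convexity, $H=0$. Its value of $W$ is $D(\lambda^*)$. Every feasible policy has $W=D(\lambda^*)-H-\lambda^*g\le D(\lambda^*)$, with equality only if $H=g=0$. This proves all the claims. $\square$

### S1.2 Proof of Proposition 2

We have
$$
c^4v(c)=c^3\,\mathbb E_X\{\omega\min(c\sigma^2/\nu,\;\sigma\sqrt\gamma)\},
$$
where the first argument of the minimum is infinite if $\nu=0$. Because $\mathbb E_X(\omega\gamma)>0$, this function increases continuously and strictly from $0$ to $\infty$. So $c^*$ exists and is unique.

Let $\phi^*=\sigma^2/k^*$ where $\gamma>0$, and $\phi^*=0$ elsewhere. Let $I_0=\nu\,\mathbb E_X(\omega\phi^{*2}/\sigma^2)$. Then
$$
\mathbb E_X(\omega\phi^*)=v^*,\qquad \phi^{*2}/\sigma^2\le\gamma/c^{*2}, \tag{S2}
$$
with equality in the second relation where $k^*>\nu$. It follows that $I_0+m^*/c^{*2}=\mathbb E_X(\omega k^*\phi^{*2}/\sigma^2)=v^*$. Define
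$$
F(m)=m+\lambda^*v^*\Big(\frac2{I_0+m/c^{*2}}\Big)^{1/2},\qquad m\ge0 . \tag{S3}
$$
This function is strictly convex, and $F'(m^*)=1-\lambda^*/(c^{*2}\sqrt{2v^*})=0$. Its unique minimum is $F(m^*)=m^*+\lambda^*\sqrt{2v^*}$.

For any $k\ge\nu$, let $m=\mathbb E_X\{\omega\gamma(k-\nu)\}$. The Cauchy–Schwarz inequality and (S2) give
$$
v^{*2}\le\mathbb E_X(\omega\sigma^2/k)\;\mathbb E_X(\omega k\phi^{*2}/\sigma^2)\le\mathbb E_X(\omega\sigma^2/k)\,(I_0+m/c^{*2}).
$$
The objective in (2) is therefore at least $F(m)\ge F(m^*)$, which is its value at $k^*$.

If $\nu=0$, then $v^*=\kappa/c^*$, $c^{*3}=\lambda^{*2}/(2\kappa)$, $m^*=c^*\kappa$ and $\lambda^*\sqrt{2v^*}=2c^*\kappa$. $\square$

### S1.3 Proof of Theorem 1

Call a function $\phi$ *admissible* if $0\le\phi\le C\sqrt\gamma$ for some $C$. By (S2), $\phi^*$ is admissible. Define
$$
M_T=\frac1{r_T}\sum_t\mathbb E_X(\gamma\pi_t^\circ),\qquad G_T=\frac1{r_T}\sum_tg(\pi_t),
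$$
$$
I_T(\phi)=\nu_T\,\mathbb E_X(\omega\phi^2/\sigma^2)+\frac1{r_T}\sum_t\mathbb E_X(\pi_t^\circ\phi^2/\sigma^2).
$$
By (1) and (S2),
$$
\mathcal R_T/r_T\ge M_T+\lambda^*G_T,\qquad I_T(\phi^*)\le I_0+M_T/c^{*2}+o(1). \tag{S4}
$$

**Lemma S1.** Fix an admissible $\phi$ and constants $a,i,m,\varepsilon>0$. For any $\delta$-safe design, all large $T$ and all $y>0$,
$$
\mathbb P\{M_T\le m,\ I_T(\phi)\le i,\ G_T\le a\,\mathbb E_X(\omega\phi)-\varepsilon\}\le\delta\exp\Big[\{1+o(1)\}\frac{a^2i\ell}2+y\Big]+\frac{Ca^2i\ell}{y^2},
$$
where $C$ depends only on $P$.

*Proof.* Denote the event by $\mathcal E$, and let $\phi_T=\phi\,\mathbf 1(\Delta\ge\sqrt{b_T})$. Obtain a law $Q$ from $P$ by raising the survival probability on the discarded arm by $ab_T\phi_T$. Leave the covariate law, the other arm and both outcome means unchanged. Since $\phi$ is bounded and $b_T\to0$, the new probabilities satisfy $0<p_0\le p_1<1$ for large $T$. Generating $S(0)$ and $S(1)$ from one uniform variable makes $Q$ monotone.

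The slack under $Q$ is $g_Q(\pi)=g(\pi)+ab_T\,\mathbb E_X\{(\pi^\circ-\omega)\phi_T\}$. By Jensen's inequality,
$$
T^{-1}\sum_t\mathbb E_X(\pi_t^\circ\sqrt\gamma)\le(b_TM_T)^{1/2}.
$$
Also $\mathbb E_X(\omega\phi_T)\to\mathbb E_X(\omega\phi)$, because $\Delta>0$. On $\mathcal E$, for large $T$, we therefore have
$$
r_T^{-1}\sum_tg_Q(\pi_t)\le G_T-a\,\mathbb E_X(\omega\phi)+o(1)<0 .
$$
By safety, $\mathcal E$ has probability at most $\delta$ under $Q$.

Let $\mathcal L$ be the log likelihood ratio of $P$ to $Q$ for all $N+T$ patients, with $\pi_t=\varpi$ for the earlier ones. The assignment probabilities cancel, so only survival indicators on discarded arms contribute. Expand the Bernoulli likelihood, using that the probabilities are bounded away from zero and one. Given the past, the increment for patient $t$ has mean at most
$$
\{1+o(1)\}\tfrac12a^2b_T^2\,\mathbb E_X(\pi_t^\circ\phi^2/\sigma^2)
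$$
and second moment at most $Ca^2b_T^2\,\mathbb E_X(\pi_t^\circ\phi^2/\sigma^2)$.

Since $r_Tb_T^2=\ell$, the conditional means sum to at most $\{1+o(1)\}a^2i\ell/2$ on $\mathcal E$. The partial sums of $I_T(\phi)$ are predictable, so we may stop the centered sum before they exceed $i$. The stopped martingale has variance at most $Ca^2i\ell$, and it equals the unstopped one on $\mathcal E$. By Chebyshev's inequality it exceeds $y$ with probability at most $Ca^2i\ell/y^2$. The lemma follows because $\mathbb P(\mathcal E,\ \mathcal L\le x)\le e^x\delta$ for every $x$. $\square$

*Part (a).* Take $y=\ell^{2/3}$. Since $\delta=e^{-\ell}$ and $\ell\to\infty$, the bound in Lemma S1 tends to zero whenever $a^2i<2$.

Every subsequence has a further subsequence along which $(M_T,G_T,I_T(\phi))$ converges in distribution in $[-\infty,\infty]^3$. Call the limit $(M,G,I(\phi))$. Safety under $P$ gives $G\ge0$ almost surely. By the portmanteau theorem, each open event
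$$
\{M<m,\ I(\phi)<i,\ G<a\,\mathbb E_X(\omega\phi)-\varepsilon\},\qquad a^2i<2,
$$
is null. A union over rational $a,i,m,\varepsilon$ shows that, almost surely,
$$
G\ge\mathbb E_X(\omega\phi)\{2/I(\phi)\}^{1/2}\quad\text{on }\{M<\infty\}. \tag{S5}
$$
Take $\phi=\phi^*$. By (S2) to (S5), $M+\lambda^*G\ge F(M)\ge\Gamma$ when $M$ is finite, and $M+\lambda^*G\ge\Gamma$ is trivial otherwise. The closed event $\{G\ge0,\ M+\lambda^*G\le\Gamma-\varepsilon\}$ is thus null in every subsequential limit. The corresponding probability for $(M_T,G_T)$ tends to zero, and so does $\mathbb P(G_T<0)$. The claim follows from (S4).

*Part (b).* Apply Lemma S1 with $\phi^*$, $m=1$, $i=I_0+c^{*-2}+1$, $y=\sqrt a$, and $av^*/2$ in place of its $\varepsilon$. By (S4), $M_T\le1$ implies $I_T(\phi^*)\le i$ for large $T$. Because $\ell$ is fixed, a small enough $a$ gives
$$
\limsup_{T\to\infty}\mathbb P(M_T\le1,\ G_T\le av^*/2)\le\delta+\varepsilon .
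$$
Outside this event and $\{G_T<0\}$, (S4) gives $\mathcal R_T\ge\min(1,\lambda^*av^*/2)\,r_T$. $\square$

### S1.4 Proof of Theorem 2

On $\mathcal A$, the function $k^*$ is bounded and $\phi^*$ is bounded away from zero. Hence $\phi_s=\phi^*+sk^*\mathbf 1_{\mathcal A}$ is admissible for all small $|s|$. Let
$$
J_T=\nu_T\,\mathbb E_X(\omega\mathbf 1_{\mathcal A})+r_T^{-1}\sum_t\mathbb E_X(\pi_t^\circ\mathbf 1_{\mathcal A}),\qquad J^*=\mathbb E_X(\omega k^*\mathbf 1_{\mathcal A}).
$$
Then $J_T\le\nu_T+CM_T$. Because $\phi^*k^*=\sigma^2$,
$$
I_T(\phi_s)\le I_T(\phi^*)+(2s+Cs^2)J_T,\qquad \mathbb E_X(\omega\phi_s)=v^*+sJ^* .
$$

Take a joint subsequential limit of $M_T$, $G_T$, $J_T$ and the $I_T(\phi_s)$ for small rational $s$. The hypothesis, (S4) and (S5) give
$$
\Gamma\ge M+\lambda^*G\ge M+\lambda^*v^*\{2/I(\phi^*)\}^{1/2}\ge F(M)\ge\Gamma .
$$
Equality holds throughout, so $M=m^*$, $I(\phi^*)=v^*$ and $G=\sqrt{2v^*}$. This proves the first claim.

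Applying (S5) to $\phi_s$ now gives $I(\phi_s)\ge(v^*+sJ^*)^2/v^*\ge v^*+2sJ^*$. Hence $(2s+Cs^2)J\ge2sJ^*$. Letting $s\to0$ from each side yields $J=J^*$, so $J_T\to J^*$ in probability.

The count in the theorem has compensator $\sum_t\mathbb E_X(\pi_t^\circ\mathbf 1_{\mathcal A})=O_{\mathbb P}(r_T)$. By stopping and Chebyshev's inequality, it differs from this compensator by $O_{\mathbb P}(\sqrt{r_T})$. Subtracting $\nu\,\mathbb E_X(\omega\mathbf 1_{\mathcal A})$ from $J^*$ gives the second claim. $\square$

## S2 Proofs for the design

### S2.1 Proof of Theorem 3

The benchmark has zero slack, so only $\pi^e$ and the deployed policy need attention. Given the first three pilot groups, $\hat g_4(\pi^e)$ averages $n$ independent variables with mean $g(\pi^e)$ and absolute value at most $2/e_0$. If $g(\pi^e)<0$, Hoeffding's inequality shows that the check in Step 2(d) passes with probability at most $\delta/2$.

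For Step 3 we use Theorem 11 of Maurer and Pontil (2009). For $m\ge2$ independent variables in $[0,1]$, not necessarily identically distributed, with sample mean $\bar U$ and sample variance $\hat v$, it states that with probability at least $1-\delta'$,
$$
\mathbb E(\bar U)\le\bar U+\Big\{\frac{2\hat v\log(2/\delta')}m\Big\}^{1/2}+\frac{7\log(2/\delta')}{3(m-1)} .
$$

Condition on the whole pilot. The candidates are then fixed, and the pooled observations are independent. The average of their laws is the law with propensity score $\bar e$, so $\bar\zeta_j$ has mean $g(\pi^{(j)})$. Moreover $\min(\bar e,1-\bar e)\ge e_0\xi/\log T$, so each summand $\zeta$ satisfies $|\zeta|\le K$.

Apply the inequality to $(K-\zeta)/(2K)$ with $\delta'=\delta/(4j^2)$. A candidate with negative slack then satisfies (4) with probability at most $\delta/(4j^2)$. These probabilities sum to less than $\delta/2$. $\square$

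### S2.2 Proof of Theorem 4

#### Lemmas

**Lemma S2.** Let $u_\lambda$ be functions bounded by one that are pointwise continuous and monotone in a real parameter $\lambda$, and let $\psi$ be a fixed function. For the empirical measure $\mathbb P_m$ of $m$ independent and identically distributed observations, and $q\ge2$,
$$
\mathbb E\sup_\lambda|\mathbb P_m(u_\lambda\psi)-\mathbb E(u_\lambda\psi)|^q\le C_q\,m^{-q/2}\,\mathbb E|\psi|^q .
$$

*Proof.* The subgraphs of the $u_\lambda$ are nested, so the class is VC-subgraph with index at most two. Its product with $\psi$ is VC-subgraph with a universally bounded index and envelope $|\psi|$. The bound is the maximal inequality for such classes (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). $\square$

**Lemma S3.** Under Assumptions 2, 3, 4(a) and 4(b), there is $c_1>0$ such that the following holds whenever $\epsilon\le c_1$. We have $g(\hat\pi_0)\le-c_1$ and $g(\hat\pi_{2\lambda^*})\ge c_1$. For $\lambda\in[0,2\lambda^*]$ and $y=g(\hat\pi_\lambda)$,
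$$
|\lambda-\lambda^*|\le C(|y|+\sqrt\epsilon),\qquad H(\hat\pi_\lambda)\le C\epsilon^{1+\beta}+C|y|(|y|+\sqrt\epsilon).
$$

*Proof.* Let $d=\lambda-\lambda^*$. By convexity, Assumption 4(a) extends to $[0,2\lambda^*]$ with a smaller $c_0$. For all real $f$ and $\hat f$, we have $f^+-f\chi(\hat f)\le|\hat f-f|+1/n$. Hence $W(\hat\pi_\lambda)+\lambda y\ge D(\lambda)-C\epsilon$. Subtracting $W(\hat\pi_\lambda)+\lambda^*y\le D(\lambda^*)$ gives
$$
dy\ge c_0d^2-C\epsilon .
$$
This proves the claims about the two endpoints and about $|d|$.

For the last claim, let $u^*=\pi^*-\varpi$ and
$$
\theta_L=\chi(\hat A_L+\lambda\hat\Delta)-\frac{(u^*)^+}{1-\varpi},\qquad \theta_U=\chi(-\hat A_U-\lambda\hat\Delta)-\frac{(u^*)^-}{\varpi}.
$$
Both braces in (S1) vanish almost everywhere at $\pi^*$. Thus $-f_L\theta_L\ge0$, $f_U\theta_U\ge0$, and
$$
H(\hat\pi_\lambda)=\mathbb E_X\{(1-\varpi)|f_L\theta_L|+\varpi|f_U\theta_U|\}.
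$$
If $\theta_L>0$, then $\hat A_L+\lambda\hat\Delta>0$. If $\theta_L<0$, then $\hat A_L+\lambda\hat\Delta<1/n$. In either case $(f_L+d\Delta)\theta_L\ge-C_1\epsilon|\theta_L|$ for a constant $C_1$. Therefore
$$
|f_L\theta_L|\le d\Delta\theta_L+C_1\epsilon|\theta_L|\le d\Delta\theta_L+\tfrac12|f_L\theta_L|+C_1\epsilon\,\mathbf 1(|f_L|\le2C_1\epsilon).
$$
The same argument bounds $|f_U\theta_U|$, with $-d$ in place of $d$. Rearrange the two bounds, weight them by $1-\varpi$ and $\varpi$, and integrate. Assumption 4(b) gives
$$
H(\hat\pi_\lambda)\le2d\{y-g(\pi^*)\}+C\epsilon^{1+\beta}. \tag{S6}
$$
The result follows because $g(\pi^*)=0$. $\square$

#### The pilot

We first prove part (a). Let $d_1=\sup_\lambda|\hat g_2(\hat\pi_\lambda)-g(\hat\pi_\lambda)|$. By Lemma S2 and Assumption 4(c),
$$
\mathbb E(d_1)+\mathbb E(\epsilon^{1+\beta})=O(T^{-1/3})=o(b_T). \tag{S7}
$$
Let $\mathcal G$ be the event on which all of the following hold:

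1. $\epsilon^{1+\beta}\le T^{-1/6}$.
2. The error $d_1$, the largest error of $\hat g_3$ along the path in Step 2(c), and the error of $\hat g_4(\pi^e)$ when $\pi^e$ exists are all at most $h/4$.
3. The group 2 average of the true function $\omega\sigma^2/k_c$ is within $h$ of $v(c)$ for all $c\in[c^*/2,2c^*]$.

Markov's inequality, with $q=4$ in Lemma S2, gives $\mathbb P(\mathcal G^c)=O(T^{-1/3})$. The regret per patient is at most two. Hence the pilot and the event $\mathcal G^c$ together contribute $O(T^{2/3})=o(r_T)$ to $\mathbb E(\mathcal R_T^+)$. From now on we work on $\mathcal G$ with $T$ large, and every $o(\cdot)$ is deterministic.

By Lemma S3 and continuity, for $0\le s\le T^{-1/7}$ the value $\lambda(s)$ exists in $(0,2\lambda^*)$, and $|g(\hat\pi_{\lambda(s)})-s|\le d_1$. Since $w\le\xi\log T\to0$, the value $\lambda^e$ also exists in this interval, with
$$
3h/4\le g(\pi^e)\le5h/4,\qquad |g(\hat\pi_{\lambda^e})|\le2\xi\log T. \tag{S8}
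$$
The check in Step 2(d) passes, because $\hat g_4(\pi^e)\ge h/2$ and $(\ell/n)^{1/2}=o(h)$.

By Lemma S3 there is $\alpha>0$ such that, with $\tau=T^{-\alpha}$, all these values of $\lambda$ satisfy $|\lambda-\lambda^*|+\epsilon=O(\tau^2)$. This has two consequences.

- On $\{\gamma>\tau\}$, the policies $\hat\pi_\lambda$ never use the discarded arm. Also $\hat\omega=\omega$, and $\hat\gamma/\gamma$ and $\hat\sigma/\sigma$ tend to one uniformly.
- On $\{\gamma\le\tau\}$, we have $\hat\gamma\le2\tau$.

The estimated integrand in $v(c)$ therefore converges uniformly to the true one for $c\in[c^*/2,2c^*]$. Condition 3 and the monotonicity of $c^4v(c)$ and of its estimate give $\hat c\to c^*$. Consequently,
$$
\hat k=\{1+o(1)\}k^*\ \text{ on }\{\gamma>\tau\},\qquad w=\xi\log T\ \text{ on }\{\gamma\le\tau\}. \tag{S9}
$$

#### The cost of the concurrent controls

The integrand in (S1) is convex and nonnegative, so
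$$
H(\pi^e)\le H(\hat\pi_{\lambda^e})+\mathbb E_X(w\omega\gamma).
$$
By Lemma S3 and (S8), the first term is at most $C\epsilon^{1+\beta}+o(\xi)$. Since $\gamma k^*$ is bounded and $\tau\log T\to0$, (S9) bounds the second by $\xi\{m^*+o(1)\}$. Also $g(\pi^e)=o(\xi)$. By (1) and (S7), the expected contribution of Step 2 is at most
$$
n_2\xi\{m^*+o(1)\}=\{m^*+o(1)\}r_T. \tag{S10}
$$

#### The precision of the certificate

Condition on the pilot. Let $\tilde k=\nu_T+n_2w/r_T\ge\min(\hat k,\log T)$. By (S9), $\tilde k$ is bounded away from zero. Write $\bar e_1=\bar e$ and $\bar e_0=1-\bar e$. Then
$$
n_3\bar e_1\ge r_T\tilde k\varpi,\qquad n_3\bar e_0\ge r_T\tilde k(1-\varpi). \tag{S11}
$$
Under the average law of the pooled observations, which we denote by the subscript $\bar e$,
$$
\mathbb E_{\bar e}(\psi_{\bar e}^2\mid X)\le1+\sum_{z=0}^1\frac{p_z(1-p_z)+\epsilon^2}{\bar e_z}\le\frac{Cn_3}{r_T}. \tag{S12}
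$$

Let $\bar u=\omega$ on $\{\gamma>\tau\}$ and $\bar u=1$ elsewhere. Every candidate with $s_j\le T^{-1/7}$ satisfies $|\pi^{(j)}-\varpi|\le\bar u$. Multiply the middle expression in (S12) by $\bar u^2r_T/n_3$, and consider its terms in turn.

- The constant term contributes at most $\xi$.
- On $\{\gamma\le\tau\}$, each arm contributes $O(1/\log T)$, by (S9) and (S11).
- On $\{\gamma>\tau\}$, the retained arm has $n_3\bar e_z\ge n_2(1-w)$ and contributes $O(\xi)$.
- On the same set, the discarded arm contributes at most $\omega(\sigma^2+\epsilon^2)/\tilde k\le\omega\sigma^2/k^*+o(1)$.

Thus the pooled statistic $r_Tn_3^{-2}\sum\bar u^2\psi_{\bar e}^2$ has mean at most $v^*+o(1)$. By (S12), its variance is at most $Cr_TK^2/n_3^2=O(\log^2T/r_T)$. Chebyshev's inequality at deviation $T^{-1/7}$ shows that, except with probability $O(T^{-1/3})$,
$$
r_T\hat v_j/n_3\le v^*+o(1)\qquad\text{for all }j\text{ with }s_j\le T^{-1/7}. \tag{S13}
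$$

Let $d_2$ be the largest error, over $\lambda$, of the pooled estimate of $g(\hat\pi_\lambda)$. Apply Lemma S2 with $q=2$ to each of the two pooled samples. With (S12), this gives $\mathbb E(d_2^2\mid\text{pilot})\le C/r_T$. Hence $d_2$ has conditional mean $o(b_T)$, and $d_2\le T^{-1/6}$ except with probability $O(T^{-1/3})$. The two exceptional events again contribute $o(r_T)$, and we exclude them.

#### The cost of deployment

For $s_j\le T^{-1/7}$ we have $\bar\zeta_j\ge s_j-d_1-d_2$, and the last term in (4) is $O(\log^2T/r_T)$. Multiplying (4) by $\sqrt{r_T}$ and using (S13), we see that candidate $j$ passes if
$$
j\ge\sqrt{r_T}\,(d_1+d_2)+\{2v^*+o(1)\}^{1/2}\big\{\sqrt\ell+\sqrt{\log(8j^2)}\big\}+1 .
$$
Fix $\varepsilon\in(0,1)$. The term involving $\log(8j^2)$ is at most $\varepsilon j+C_\varepsilon$. Since $(\ell/r_T)^{1/2}=b_T$ and $r_T^{-1/2}=o(b_T)$, the smallest $j$ satisfying the resulting inequality has
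$$
s_j\le(1-\varepsilon)^{-1}\big[\{\sqrt{2v^*}+o(1)\}b_T+d_1+d_2\big].
$$
The right side is $O(T^{-1/6})$, so this candidate lies in the permitted range and passes. The deployed index $\hat\jmath$ is no larger.

The slack $y$ of the deployed policy satisfies $|y|\le s_{\hat\jmath}+d_1$. By (1) and Lemma S3, its regret per patient is at most
$$
\{\lambda^*+o(1)\}(s_{\hat\jmath}+d_1)+C\epsilon^{1+\beta}.
$$
Multiply by $T$ and take expectations, using (S7) and the bound on the mean of $d_2$. Step 3 contributes at most $\{(1-\varepsilon)^{-1}\lambda^*\sqrt{2v^*}+o(1)\}r_T$. Adding (S10) and letting $\varepsilon\to0$ proves part (a).

#### The non-binding case

For part (b), take $\lambda^*=0$, so that the regret of a policy is $H(\pi)$. Define $\mathcal G$ by conditions 1 and 2. Outside the set $\{0<|A_L|\le\epsilon\}\cup\{0<|A_U|\le\epsilon\}$, whose probability tends to zero, $\hat\pi_0$ is at least the unconstrained optimum. Because $\Delta\ge0$, the slack $g(\hat\pi_0)$ is bounded below by a positive constant on $\mathcal G$.

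It follows that $\lambda(0)=\lambda(s_1)=\lambda^e=0$ and $\hat c=0$, and the check in Step 2(d) passes. Since $K^2\ell/n_3$ tends to zero polynomially, Hoeffding's inequality shows that the first candidate satisfies (4), except with probability $o(1/T)$.

The argument for (S6), with $d=0$, gives $H(\hat\pi_0)\le C\epsilon^{1+\beta}$. Moreover $w=\xi/\log T$ on $\{\gamma>\epsilon\}$, so $\mathbb E_X(w\omega\gamma)\le C\xi/\log T+\epsilon\,\xi\log T=o(\xi)$. The total expected regret is therefore $O(T^{2/3})+o(n_2\xi)=o(r_T)$. $\square$
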